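# A short convergence proof for a Dai–Kou-type projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of conjugate gradient projection methods is usually derived from a chain of estimates on directions, steplengths and rejected trial points. In this paper, global convergence of the Dai–Kou-type method of Ahmed et al. is obtained from one algebraic identity, the standard Fejér inequality and one convergent subsequence. The mapping is assumed to be continuous and monotone, to have a feasible zero, and to satisfy a Lipschitz inequality between the iterate and the line search point at infinitely many iterations. The original proof uses this inequality at every iteration, although its hypothesis is worded for feasible points only. We show that this wording has to be corrected: for one admissible choice of parameters, the method converges to a non-solution for a continuous monotone mapping on $\mathbb R^3$ that is Lipschitz on the feasible set and has a zero there.

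**AMS subject classifications (2020):** Primary 90C30; Secondary 65H10, 47H05.

**Keywords:** Monotone equations; Convex constraints; Dai–Kou method; Projection method; Global convergence.

## 1 Introduction

A constrained system of monotone equations has the form

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

where $\mathcal C\subseteq\mathbb R^n$ is nonempty, closed and convex. Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Many methods for (1) rest on the projection technique of Solodov and Svaiter [12]. From an iterate $x_k$, a line search along a direction $d_k$ produces a point $w_k=x_k+\vartheta_kd_k$. The hyperplane through $w_k$ with normal $F(w_k)$ separates $x_k$ from the solutions, and the next iterate is found by moving towards it.

For large problems, $d_k$ is often borrowed from a conjugate gradient method. Dai and Kou (DK) [2] introduced, for minimization, the update parameter

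$$\beta_k^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\left(\tau_k+\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{s_k^Ty_k}{\|s_k\|^2}\right)\frac{g_{k+1}^Ts_k}{d_k^Ty_k}, \tag{3}$$

where $g_k$ is the gradient, $s_k$ the step and $y_k=g_{k+1}-g_k$. Ding et al. [3] adapted (3) to problem (1). Later, Ahmed et al. [1] chose $\tau_k$ by an eigenvalue argument and obtained Algorithm 1 below. Their main result [1, Theorem 1] asserts that its iterates converge to a solution, provided that one exists and

$$\|F(x)-F(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathcal C. \tag{4}$$

Their proof goes through four lemmas, with explicit bounds on $\tau_k$, $\|d_k\|$ and $\vartheta_k$.

General frameworks for such methods were given by Gonçalves and Menezes [4] and by Ou and Li [8]. The shortest argument we know is of this type. It is written out by Jin et al. [7, Lemma 4.2 and Theorem 4.1]; see also Hamiss et al. [6, Section 4]. One first verifies sufficient descent and a bound $\|d_k\|\le K\|F(x_k)\|$. The Fejér inequality and bounds on $d_k$, $w_k$ and $F(w_k)$ then give $\vartheta_k\|d_k\|\to0$. If the residuals stay away from zero, then $\vartheta_k\to0$, and a limit in the last rejected trial of the line search gives a contradiction. A second subsequence finally produces a solution.

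**Remark 1.** In [1, (41) and (43)], inequality (4) is applied to the pair $x_k,w_k$ for every $k$, although $w_k$ need not lie in $\mathcal C$. The theorem established there is therefore the one in which the Lipschitz inequality covers these pairs. That is the theorem we prove, and we need the inequality only for infinitely many $k$. We do not prove the literal statement with (4) alone, because it is false (Theorem 2).

The objectives of this paper are:

- To prove the convergence theorem of [1], read as in Remark 1, without a uniform bound on the directions, an analysis of rejected trial points, or the preliminary limit $\vartheta_k\|d_k\|\to0$.
- To use the Lipschitz inequality only once, so that locally Lipschitz mappings on $\mathbb R^n$ are also covered.
- To show that (4) alone does not ensure convergence.

Section 2 recalls the algorithm and rewrites its direction. Section 3 completes the convergence proof. Section 4, on which that proof does not depend, gives the counterexample, and Section 5 concludes.

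## 2 Inspiration and Algorithm

Two observations guide the proof. First, after a normalization, the direction is a polynomial in three vectors, so its boundedness needs no calculation. Second, a steplength that passes the line search strictly at one point also passes it nearby. Hence the fact that makes the line search finite also keeps the steplengths from vanishing near a non-solution. This use of continuity is classical for Armijo-type minimization methods; see Polak [9].

We write $F_k=F(x_k)$ and make the following assumptions.

**Assumption 1.** Problem (1) has a solution.

**Assumption 2.** There is a constant $L$ such that

$$\|F(w_k)-F(x_k)\|\le L\|w_k-x_k\|\quad\text{for infinitely many }k. \tag{5}$$

For $\gamma\in(0,1]$ and $r>0$, the direction of [1] is $d_0=-F_0$ and

$$d_{k+1}=-\gamma F_{k+1}+\gamma\frac{F_{k+1}^T\bar y_k}{d_k^T\bar y_k}d_k-\left(\tau_k+\gamma\frac{\|\bar y_k\|^2}{s_k^T\bar y_k}-\gamma\frac{s_k^T\bar y_k}{\|s_k\|^2}\right)\frac{F_{k+1}^Ts_k}{d_k^T\bar y_k}d_k, \tag{6}$$

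where

$$s_k=w_k-x_k=\vartheta_kd_k,\qquad \bar y_k=F(w_k)-F_k+rs_k,\qquad \tau_k=2\gamma\frac{s_k^T\bar y_k}{\|s_k\|^2}. \tag{7}$$

By (2),

$$s_k^T\bar y_k\ge r\|s_k\|^2, \tag{8}$$

so (6) is defined whenever $d_k\ne0$ and $\vartheta_k>0$. The descent estimate below is that of [1], and completing a square to obtain it goes back to [2, 5].

**Lemma 1.** Let $d_k\neq0$ and $\vartheta_k>0$. Put $g=F_{k+1}$, $u=s_k/\|s_k\|$ and $v=\bar y_k/(u^T\bar y_k)$. Then

$$d_{k+1}=-\gamma\left[g-(v^Tg)u+(1+\|v\|^2)(u^Tg)u\right], \tag{9}$$

and

$$F_{k+1}^Td_{k+1}\le-\tfrac34\gamma\|F_{k+1}\|^2. \tag{10}$$

*Proof.* We have $d_k/(d_k^T\bar y_k)=u/(u^T\bar y_k)$, and the parenthesis in (6) equals $\gamma(1+\|v\|^2)\,u^T\bar y_k/\|s_k\|$. This gives (9). Consequently,

$$-g^Td_{k+1}/\gamma=\tfrac34\|g\|^2+\left\|\tfrac12g-(u^Tg)v\right\|^2+(u^Tg)^2,$$

which gives (10). □

Let $\mathcal P_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. It satisfies

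$$\|\mathcal P_{\mathcal C}(x)-y\|\le\|x-y\|\quad\text{for all }x\in\mathbb R^n,\ y\in\mathcal C. \tag{11}$$

**Algorithm 1** (Ahmed et al. [1])

**Data:** $\epsilon\ge0$, $x_0\in\mathcal C$, $\beta,\delta\in(0,1)$, $\phi\in(0,2)$, $r>0$, $\gamma\in(0,1]$. Start with $k=0$ and $d_0=-F_0$.

1. Stop if $\|F_k\|\le\epsilon$.
2. Let $\vartheta_k=\beta^m$ for the least integer $m\ge0$ such that
$$-F(x_k+\beta^md_k)^Td_k\ge\delta\beta^m\|d_k\|^2, \tag{12}$$
and let $w_k=x_k+\vartheta_kd_k$.
3. Stop if $w_k\in\mathcal C$ and $\|F(w_k)\|\le\epsilon$. Otherwise, let
$$x_{k+1}=\mathcal P_{\mathcal C}\left[x_k-\phi\rho_kF(w_k)\right],\qquad \rho_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}. \tag{13}$$
4. Compute $d_{k+1}$ from (6) and (7), increase $k$ by one, and return to step 1.

As usual, convergence statements concern runs that do not stop. For this reason we allow $\epsilon=0$.

## 3 Convergence report

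**Lemma 2.** If $F(x)^Td<0$, then there is an integer $m\ge0$ such that (12) holds for every pair $(x_k,d_k)$ in a neighbourhood of $(x,d)$.

*Proof.* As $m\to\infty$, the quantity $-F(x+\beta^md)^Td-\delta\beta^m\|d\|^2$ tends to $-F(x)^Td>0$. Fix $m$ for which it is positive. By continuity, it stays positive near $(x,d)$. □

It follows by induction that the algorithm is well defined. If $F_k\ne0$, then $F_k^Td_k<0$, by (10) or because $d_0=-F_0$. So $d_k\ne0$, the line search ends by Lemma 2, and (12) gives

$$F(w_k)^T(x_k-w_k)\ge\delta\vartheta_k^2\|d_k\|^2>0. \tag{14}$$

Thus $\rho_k$ is defined and positive, and $d_{k+1}$ is defined.

**Theorem 1.** Let $F$ be continuous and monotone on $\mathbb R^n$, let $\{x_k\}$ be generated by Algorithm 1, and let Assumptions 1 and 2 hold. Then $\{x_k\}$ converges to a solution of (1).

*Proof.* We begin with the Fejér inequality of [12]. Let $\bar x$ be any solution and put $\ell_k=\rho_k\|F(w_k)\|$. By (2), $F(w_k)^T(w_k-\bar x)\ge0$, so $F(w_k)^T(x_k-\bar x)\ge\rho_k\|F(w_k)\|^2$. Together with (11), this yields

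$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\phi\rho_kF(w_k)\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\ell_k^2. \tag{15}$$

Hence $\ell_k\to0$, and $\{x_k\}$ and $\{F_k\}$ are bounded.

For the indices $k$ in (5), inequality (8) shows that the vector $v$ in (9) has norm at most $(L+r)/r$. So $d_{k+1}$ is bounded along these indices. Therefore, along some subsequence,

$$(x_k,d_k,\vartheta_k)\to(x,d,\vartheta),\qquad x\in\mathcal C.$$

Suppose that $F(x)\ne0$. Then $F(x)^Td<0$ by (10). Thus $d\ne0$, and Lemma 2 gives $\vartheta\ge\beta^m>0$. But (14) reads $\delta\vartheta_k^2\|d_k\|^2\le\ell_k\|F(w_k)\|$, whose limit is

$$\delta\vartheta^2\|d\|^2\le0\cdot\|F(x+\vartheta d)\|=0,$$

a contradiction. So $x$ solves (1). By (15) with $\bar x=x$, the sequence $\|x_k-x\|$ is nonincreasing. Since a subsequence of it tends to zero, $x_k\to x$. □

**Remark 2.** Under Assumption 1, a run that does not stop satisfies Assumption 2 in each of the following cases.

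(a) $F$ is Lipschitz on $\mathbb R^n$, or on any set containing all $x_k$ and $w_k$. This covers the setting of the proof in [1].

(b) $F$ satisfies (4), and $w_k\in\mathcal C$ for infinitely many $k$.

(c) $F$ is locally Lipschitz on $\mathbb R^n$.

Only (c) needs an argument. By (14) and (2), $\delta\|s_k\|^2\le-F(w_k)^Ts_k\le-F_k^Ts_k$, so $\|s_k\|\le\|F_k\|/\delta$. Since (15) does not use Assumption 2, all $x_k$ and $w_k$ lie in one closed ball, and $F$ is Lipschitz on that ball.

## 4 Results on the Lipschitz assumption

This section justifies the last sentence of Remark 1.

**Theorem 2.** Let $\mathcal C=\mathbb R\times\{0\}\times\{0\}$, $x_0=(3,0,0)$, $\gamma=\phi=r=1$, $\delta=1/2$, $\beta=1/64$ and $0\le\epsilon\le1$. There is a continuous monotone mapping $F:\mathbb R^3\to\mathbb R^3$ that satisfies (4) and $F(0)=0$, for which Algorithm 1 never stops and $\{x_k\}$ converges to a point that does not solve (1).

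As in Powell's counterexamples for conjugate gradient methods [10], we choose the iterates first and the mapping afterwards. The iterates and directions stay in a plane. The component of $F$ normal to that plane makes $v$ in (9) so large that the direction hardly turns.

### 4.1 First part: Extension from a plane

The next lemma lets us prescribe the normal component freely. Its proof uses the Pasch–Hausdorff envelopes (see [11, Chapter 9]).

**Lemma 3.** Let $f:\mathbb R^2\to\mathbb R^2$ be continuous, with $(f(p)-f(p'))^T(p-p')\ge\frac12\|p-p'\|^2$ for all $p,p'$. Let $g:\mathbb R^2\to\mathbb R$ be bounded and continuous. Then there is a continuous monotone $F:\mathbb R^3\to\mathbb R^3$ with $F(p,0)=(f(p),g(p))$ for all $p$.

*Proof.* Put $G(p,0)=g(p)$ and

$$G(p,\xi)=\begin{cases}\sup_q\{g(q)-|\xi|^{-1/4}\|p-q\|\},&\xi>0,\\[2pt] \inf_q\{g(q)+|\xi|^{-1/4}\|p-q\|\},&\xi<0.\end{cases}$$

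Then $G$ is nondecreasing in $\xi$, and it is $|\xi|^{-1/4}$-Lipschitz in $p$ when $\xi\ne0$. With $R=2\sup|g|$, we have

$$G(p,\xi)=\max_{\|\zeta\|\le R}\{g(p+\xi^{1/4}\zeta)-\|\zeta\|\}\qquad(\xi\ge0),$$

and the analogous formula with a minimum holds for $\xi\le0$. So $G$ is continuous.

Let $\psi(\xi)=\operatorname{sign}(\xi)|\xi|^{1/2}$ and $F(p,\xi)=(f(p),\,G(p,\xi)+\psi(\xi))$. Inequality (2) for two points $(p,\xi)$ and $(p',\xi')$ is clear if $\xi=\xi'$. If $\xi>\xi'$, put $\mu=\max\{|\xi|,|\xi'|\}^{-1/4}$. Using the Lipschitz bound at whichever of $\xi,\xi'$ has the larger modulus, and monotonicity in $\xi$, we get

$$G(p,\xi)-G(p',\xi')\ge-\mu\|p-p'\|.$$

Also, $\psi(\xi)-\psi(\xi')\ge\frac12\mu^2(\xi-\xi')$. So the left side of (2) is at least $\frac12\left(\|p-p'\|-\mu(\xi-\xi')\right)^2\ge0$. □

### 4.2 Second part: Proof of Theorem 2

Let $h(t)=3-3|t-1|$, so that $h(0)=0$ and $h(t)=6-3t$ for $t\ge1$. On $\mathcal C$ we prescribe

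$$F(t,0,0)=(t,h(t),0).$$

This satisfies (4) and vanishes only at the origin.

Let $\kappa=\beta^j/72$, where $j$ is a large integer. Below, $A\asymp B$ means that $A/B$ lies between two positive absolute constants, and the constants in $O(\cdot)$ are also absolute. Hence one sufficiently small $\kappa$ serves for all iterations.

**Step 1: The iterates.** A triple $(t,c,\lambda)$ describes the point $x=(t,0,0)$ and the direction $d=\lambda e$, where $e=(-c,1,0)$. Put

$$a=(3+c)t-6,\qquad \sigma=\kappa a^3.$$

Call the triple *admissible* if

$$1<t\le3,\qquad |c-1|\le\frac{3-t}{5},\qquad a>0,\qquad \frac{\sigma}{\lambda}\in\{\beta,\beta^2,\dots\}. \tag{16}$$

In that case $\frac35\le c\le\frac75$, $t>\frac43$, $a<8$, $\sigma=O(\kappa a)$ and $-F(x)^Te=a$. The triple $(3,1,3)$ describes $x_0$ and $d_0=-F_0$. It is admissible, because $\sigma/\lambda=72\kappa=\beta^j$.

Given an admissible triple, take $w=x+\sigma e$ and prescribe

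$$F(w)=\big(t-c\sigma,\ h(t-c\sigma)+41\sigma,\ \eta\big),\qquad \eta=\sqrt{\omega a}, \tag{17}$$

with $\omega\in[\sqrt\kappa,1]$ still to be chosen. We show that, for some $\omega$, formulas (13) and (6) lead to another admissible triple $(t^+,c^+,\lambda^+)$.

For small $\kappa$ we have $t-c\sigma>1$, $\|F(w)\|\asymp1$ and

$$-F(w)^Te=a-(c^2+3c+41)\sigma=a(1+O(\kappa)). \tag{18}$$

So (13) gives $x^+=(t^+,0,0)$, where

$$\Delta:=t-t^+\asymp\sigma a=\kappa a^4.$$

In particular, $1<t^+<t$ and $b:=-F(x^+)^Te=a-(3+c)\Delta\asymp a$.

Next, $\bar y=(-2c\sigma,(3c+42)\sigma,\eta)$ and $e^T\bar y\asymp\sigma$. Hence the first two components of $v$ in (9) are $O(1)$, and its third component $\nu$ satisfies $\nu\asymp\eta/\sigma$. Since the third component of $F(x^+)$ is zero, (9) gives

$$d^+=-F(x^+)+Te,\qquad T=\frac{\nu^2b}{\|e\|^2}+O(1)\asymp\frac{\omega}{\kappa^2a^4}.$$

The $O(1)$ term is absorbed because $\omega/(\kappa^2a^4)\ge8^{-4}\kappa^{-3/2}$. Thus $d^+=\lambda^+(-c^+,1,0)$, where

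$$\lambda^+=T-h(t^+)\asymp\frac{\omega}{\kappa^2a^4},\qquad c^+-c=\frac{t^++c\,h(t^+)}{\lambda^+}=O(\sqrt\kappa\,\Delta).$$

For small $\kappa$ we get $|c^+-c|\le\Delta/5$, which preserves the second condition in (16). Since $a-a^+=(3+c)\Delta-t^+(c^+-c)$, we also get

$$3\Delta\le a-a^+\le5\Delta. \tag{19}$$

Hence $a^+\asymp a$, which preserves the third condition.

Finally, $\sigma^+/\lambda^+\asymp\kappa^3a^7/\omega$, and this ratio depends continuously on $\omega$. For small $\kappa$ it is less than $1$ on $[\sqrt\kappa,1]$, and its values at the two endpoints differ by a factor greater than $64$. By the intermediate value theorem, some $\omega$ places it in $\{\beta,\beta^2,\dots\}$. We choose this $\omega$.

Repeating the construction gives admissible triples $(t_k,c_k,\lambda_k)$ for all $k$, with associated $a_k,\sigma_k,e_k,\eta_k$. The numbers $t_k$ decrease to a limit $t_*\ge\frac43$. Since $t_k-t_{k+1}\asymp\kappa a_k^4$, we have $a_k\to0$. So $\eta_k\to0$, and by (19), $\sigma_k$ decreases strictly to zero. Summing (19) gives

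$$3(t_k-t_*)\le a_k\le5(t_k-t_*). \tag{20}$$

**Step 2: The mapping.** With the real cube root, define

$$W(t,z)=\max\{0,\ (z/\kappa)^{1/3}-6|t-t_*|\},\qquad f(t,z)=\big(t,\ h(t)+41z+W(t,z)\big).$$

The function $h+W$ is continuous, $9$-Lipschitz in $t$ and nondecreasing in $z$. For $p=(t,z)$ and $p'=(t',z')$, with $A=|t-t'|$ and $B=|z-z'|$, it follows that

$$(f(p)-f(p'))^T(p-p')\ge A^2-9AB+41B^2=\tfrac12(A^2+B^2)+\tfrac12(A-9B)^2.$$

Let $g(t,z)$ depend on $z$ only, as follows. It equals $0$ for $z\le0$, equals $\eta_k$ at $z=\sigma_k$, is affine on each interval $[\sigma_{k+1},\sigma_k]$, and is constant for $z\ge\sigma_0$. Since $\eta_k\to0$, it is bounded and continuous.

Lemma 3 now provides a continuous monotone $F$. It has the prescribed values on $\mathcal C$, since $W(t,0)=g(t,0)=0$. By (20),

$$6|t_k-c_k\sigma_k-t_*|\ge\tfrac65a_k-O(\kappa a_k)\ge a_k=(\sigma_k/\kappa)^{1/3}.$$

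So $W(t_k-c_k\sigma_k,\sigma_k)=0$, and $F$ also has the prescribed values (17).

**Step 3: The line search.** By (16), $x_k+\sigma_ke_k$ is one of the trial points in (12). It passes the test, because (18) exceeds $\delta\sigma_k\|e_k\|^2=O(\kappa a_k)$.

The preceding trial point is $x_k+64\sigma_ke_k$. There, (20) gives $W\ge4a_k-2a_k-O(\kappa a_k)$, so

$$-F(x_k+64\sigma_ke_k)^Te_k\le-a_k+O(\kappa a_k)<0.$$

By (2), $-F(x_k+\alpha e_k)^Te_k$ is nonincreasing in $\alpha$. Hence this trial and all earlier ones fail, and the line search returns $w_k=x_k+\sigma_ke_k$.

By induction, Algorithm 1 generates exactly the constructed sequence. It never stops, since $\|F_k\|\ge t_k>1$ and $w_k\notin\mathcal C$. Its limit $(t_*,0,0)$ is not a solution, since $t_*\ge\frac43$. □

## 5 Conclusion

The convergence of the DK-type method of [1] follows from the identity (9), the Fejér inequality and one convergent subsequence. Besides continuity, monotonicity and the existence of a solution, the proof needs only a Lipschitz inequality between $x_k$ and $w_k$ at infinitely many iterations. This is less than the original proof uses, and it holds for every locally Lipschitz mapping on $\mathbb R^n$. It cannot in general be replaced by Lipschitz continuity on the feasible set. The feasible set in our counterexample is a line, and we have not determined whether (4) suffices when $\mathcal C$ is a proper subset of $\mathbb R^n$ with nonempty interior.
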